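# A Converse to the PAC-Bayesian Bound for Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeger (2002) showed that a Gaussian process classifier generalises well if its PAC-Bayesian bound is small. We prove a converse which holds for every data distribution. Take logit or probit noise and any kernel with $0<K(x,x)\le C$, where $C\ge1$. Suppose that the Gibbs classifier of the exact posterior has expected leave-one-out error at most $e^{-L}$ on $n$ points, where $2\le L\le n$. Then Seeger's bound, with the same prior and minimised over Gaussian posteriors, has expectation at most $O(\log(CL)/L)$ plus its confidence term. For logit noise and $C\le L$, the same holds for the Laplace approximation, where it suffices to rescale the posterior mean. An example with logit noise and the RBF kernel on the real line shows that both rates are optimal up to a constant factor whenever $C\le e^L$ and $n/L$ exceeds a universal constant. The converse fails for general non-Gaussian priors, and for Bayes classifiers.

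**Keywords:** Gaussian Processes, PAC-Bayesian Framework, Lower Bounds, Gibbs Classifier, Laplace Approximation, Leverage Scores.

## 1. Introduction

A PAC-Bayesian bound turns a prior, a posterior and a training sample into a guarantee on the generalisation error. Seeger (2002) derived such bounds for Gaussian process classification (GPC). In his experiments they came within a small factor of the test error and followed it as the kernel was varied, and he asked for a theoretical reason. His theorem works in one direction only. It leaves open whether the bound can stay large, for every posterior, on a task which Bayesian inference with the same prior solves almost perfectly. In this paper, we determine how far the error of Bayesian inference can lie below the best value of the bound.

Earlier work on tightness has improved the confidence term (Maurer, 2004), and has studied the best value that bounds of this form can take (Foong et al., 2021, Picard-Weibel et al., 2025). Comparisons with the true error have often been negative. There are learnable tasks on which PAC-Bayesian or uniform convergence bounds are vacuous (Nagarajan and Kolter, 2019, Livni and Moran, 2020), and in overparameterised settings no algorithm-independent bound is uniformly tight (Gastpar et al., 2024).

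The positive results we know of need an assumption on the task, or a different measure of complexity. Haussler et al. (1994) and Opper and Vivarelli (1999) bound the error from below when the target is drawn from the prior. Valle-Pérez and Louis (2020), the work closest to ours, show that a marginal likelihood bound is asymptotically tight up to a constant, assuming that the learning curve follows a power law. Haghifam et al. (2022) relate the error of interpolating algorithms in both directions to a conditional mutual information, which depends on the unknown data distribution.

Our result uses the model's own prior, holds at finite sample sizes, and assumes nothing about the data distribution. Up to the confidence term, for prior variance at most $C$ and $2\le L\le n$, it reads

$$\text{expected error of the exact Gibbs classifier}\le e^{-L}\quad\Longrightarrow\quad\text{expected best bound}=O\!\left(\frac{\log(CL)}{L}\right).$$

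In particular, keep $C$ and the confidence level fixed, and let the kernel, the input dimension and the data distribution vary arbitrarily as $n\to\infty$. If the error tends to zero, then so does Seeger's optimised bound. The rate is slow, but we show that it is the correct one in the worst case.

The paper is organised as follows. The rest of this section fixes the setting and recalls the PAC-Bayesian theorem. In Section 2, we prove the converse for exact inference, together with a lower bound on the error which does not involve $C$. Section 3 treats Laplace GPC. Section 4 gives the matching example and shows that the main restrictions are needed. We close with a discussion in Section 5. Two proofs and a summary of the notation are given in the appendices.

### 1.1 Gaussian Process Classification. Margins

The sample $S=\{(x_i,t_i)\mid i=1,\dots,n\}$ is drawn i.i.d. from an arbitrary distribution over $\mathcal X\times\{-1,+1\}$. The prior $P$ on the latent function $y(\cdot)$ is a zero-mean Gaussian process with kernel $K$. We assume throughout that $K(x,x)>0$.

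For a distribution $Q$ over latent functions, the Gibbs classifier draws $y\sim Q$ and errs on $(x,t)$ if the *margin* $t\,y(x)$ is not positive. Its empirical and generalisation errors are $\mathrm{emp}(S,Q)$ and $\mathrm{gen}(Q)$.

The noise model is $P(t\mid y)=F(ty)$, where $F$ is the logistic function $\sigma$ (logit noise) or the normal c.d.f. $\Phi$ (probit noise). We write

$$\eta_n=\mathrm E_S\big[\mathrm{gen}(P(\cdot\mid S))\big]$$

for the expected error of the exact posterior. Thus $\eta_{n-1}$ is its expected leave-one-out error on $n$ points.

For both noise models, $\psi=-\log F$ satisfies

$$0\le\psi''\le1,\qquad m^2\psi''(m)\le1.2\ \text{ for } m\ge0,\qquad -m\psi'(m)\le\tfrac12.\tag{1}$$

The first property is standard, and the last is trivial for $m<0$. For $m\ge0$ and logit noise, both $\psi''$ and $-\psi'$ are at most $e^{-m}$. For $m\ge0$ and probit noise, $r=-\psi'\le2\Phi'$ and $\psi''=r(r+m)$, while $m\Phi'(m)\le0.242$ and $m^3\Phi'(m)\le0.463$.

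Given $N$ labelled points, let $z_1,\dots,z_N\in\mathbb R^N$ be the columns of the positive semidefinite square root of $(t_it_jK(x_i,x_j))_{i,j}$. Under the prior, the margins are distributed as $m_j=z_j^\top w$ with $w\sim N(0,I)$. The exact posterior given the points indexed by a set $T$ has the density

$$\nu_T(w)=\frac{N(w\mid0,I)}{Z_T}\prod_{j\in T}F(m_j)\ \propto\ e^{-U(w)},\qquad U(w)=\tfrac12\|w\|^2+\sum_{j\in T}\psi(m_j).\tag{2}$$

### 1.2 The PAC-Bayesian Bound

Fix $\delta\in(0,1)$. Let $\mathrm D$ denote relative entropy, and $\mathrm D_{\rm Ber}$ its restriction to Bernoulli distributions. Define

$$q=\mathrm{emp}(S,Q),\qquad\kappa=\frac1n\Big(\mathrm D[Q\,\|\,P]+\log\frac{n+1}\delta\Big),\qquad B(S,Q)=\sup\{p\in[q,1]:\mathrm D_{\rm Ber}[q\,\|\,p]\le\kappa\}.$$

**Theorem 1 (McAllester, 1999; in this form Seeger, 2002, Theorem 1)** *For any data distribution, with probability at least $1-\delta$ over $S$, every $Q$ satisfies $\mathrm{gen}(Q)\le B(S,Q)$.*

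Since $(p-q)^2/(2p)\le\mathrm D_{\rm Ber}[q\,\|\,p]\le-\log(1-p)$ for $p\ge q$, we have

$$\min\{\tfrac12,\tfrac13(q+\kappa)\}\le B(S,Q)\le2(q+\kappa).\tag{3}$$

We also need the convex duality inequality (Seeger, 2002, Equation 25). It shows that for every $Q$,

$$n\,\mathrm{emp}(S,Q)+\mathrm D[Q\,\|\,P]\ \ge\ -\log\mathrm E_{y\sim P}\big[e^{-\#\{i\,:\,t_iy(x_i)\le0\}}\big].\tag{4}$$

Seeger's GPC bound concerns posteriors which are Gaussian on $y_S=(y(x_i))_i$ and follow the prior conditionally on $y_S$. We call these *Gaussian posteriors*. If the kernel matrix $K_S$ is singular, they live on its range. The best value of the bound is

$$B^*(S)=\inf\{B(S,Q): Q\text{ is a Gaussian posterior}\}.$$

Any distribution $N(\mu,\Sigma)$ for $w$ induces a Gaussian posterior $Q$, through its marginal on $y_S$. This preserves the empirical error and does not increase the relative entropy. If $0\prec\Sigma\preceq I$, then for all $\beta\ge1$,

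$$2\,\mathrm D[Q\,\|\,P]\le\|\mu\|^2-\log|\Sigma|\le\|\mu\|^2+(\log\beta)\operatorname{tr}(I-\Sigma)+\beta^{-1}\operatorname{tr}\Sigma^{-1}.\tag{5}$$

For the second step, note that each eigenvalue $s\in(0,1]$ satisfies $\log(1/s)\le(1-s)(1+\log(1/s))$ and $1+\log(1/s)\le\log\beta+1/(\beta s)$.

## 2. A Converse for Exact Bayesian Gaussian Process Classification

In this section, we turn a small generalisation error into a posterior with a small bound. In Section 2.1, we attach a leverage to each data point and state two lemmas. In Section 2.2, we show that points of high leverage cause test errors, so that there can be few of them. In Section 2.3, we build a Gaussian posterior from the leverages. The main result is stated in Section 2.4.

### 2.1 Leverages of a Posterior Draw

Draw $2n$ i.i.d. points, then a uniformly random subset $T\subset\{1,\dots,2n\}$ of size $n$, and then $w\sim\nu_T$. The points in $T$ form the sample $S$, and the others are *held out*. Write $\eta=\eta_{n-1}$.

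Fix $0<\varepsilon\le1/10$ and let $\rho(m)=\varepsilon\,(1+\log(1+e^{m/\varepsilon}))$. This is a smooth version of $m_+=\max\{m,0\}$. Using (1),

$$m_++\varepsilon\le\rho(m)\le m_++2\varepsilon,\qquad0\le\rho'\le1,\qquad\psi''\le2/\rho^2.\tag{6}$$

We measure each point in units of its own margin, by defining

$$u_j=\frac{z_j}{\rho(m_j)},\qquad H=I+\sum_{j=1}^{2n}u_ju_j^\top,\qquad p_{ij}=u_i^\top H^{-1}u_j.$$

These are functions of $w$ and the $2n$ points, and do not otherwise depend on $T$. We call $p_{ii}$ the *leverage* of point $i$. The eigenvalues of $(p_{ij})_{i,j}$ lie in $[0,1]$, so

$$\sum_jp_{ij}^2\le p_{ii}\le1,\qquad\sum_ip_{ii}=\operatorname{tr}(I-H^{-1}).\tag{7}$$

The matrix $H$ is a regularised form of the Dikin metric of a polytope. Our derivative estimates in the appendices are variants of the strong self-concordance of that metric (Laddha et al., 2020).

The first lemma says that the posterior must sometimes err on a test point, if the margin of that point can be reversed at a small relative change to all training margins.

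**Lemma 2 (Reflection)** *Fix the points, the set $T$, a vector $z\ne0$ and $R>0$. Let $\mathcal W$ be the set of $w$ with $z^\top w>0$ for which some $v$ satisfies*

$$z^\top v=2z^\top w,\qquad\|v\|^2+\sum_{j\in T}(u_j^\top v)^2\le R,\qquad\max_{j\in T}|u_j^\top v|\le\tfrac18.$$

*Then $\nu_T(\mathcal W)^2\le e^{10R}\,\nu_T\{z^\top w<0\}$.*

The proof is given in Appendix A.

A point of high leverage will satisfy these conditions, provided that a few other points are held out. These points depend on $w$, which in turn depends on $T$. To control this dependence, define the events

$$\mathcal E_j=\{j\in T,\ Z_T<Z_{T\setminus j}/4\},\qquad\mathcal E_0=\{\text{more than } n/4\text{ held-out points have }m_j\le0\}.$$

For $j\in T$, we have $Z_T/Z_{T\setminus j}\ge\frac12\nu_{T\setminus j}\{m_j>0\}$. So on $\mathcal E_j$, the leave-one-out error at $j$ exceeds $1/2$. By Markov's inequality, $\Pr\{\mathcal E_j\mid j\in T\}\le2\eta$.

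Outside $\mathcal E_j$, we have $\nu_T\le4\nu_{T\setminus j}$. Apply this with $j=i$ if $i\in T$, and with any $j\in T$ otherwise. It gives the first of the bounds

$$\Pr\{m_i\le0\mid T\}\le6\eta\ \text{ for all }i,\qquad\Pr\{\mathcal E_0\}\le24\eta,\qquad\Pr\{\mathcal E_j\}\le\eta.\tag{8}$$

The second follows from the first by Markov's inequality, and the third uses $\Pr\{j\in T\}=1/2$.

The next lemma is an approximate form of the finite energy property used in percolation theory (Newman and Schulman, 1981).

**Lemma 3 (Exchange)** *Let $\pi$ be the conditional distribution of $T$, given $w$ and the $2n$ points. For any index set $J$ with $|J|\le n/4$,*

$$\pi\{T\cap J=\emptyset\}\ \ge\ 17^{-|J|}-\pi(\mathcal E_0)-\sum_{j\in J}\pi(\mathcal E_j).$$

**Proof** By (2), $\pi(T)\propto Z_T^{-1}\prod_{j\in T}F(m_j)$. Enumerate $J=\{j_1,j_2,\dots\}$. Let $q_r$ be the probability under $\pi$ that $T$ avoids $j_1,\dots,j_r$, so that $q_0=1$.

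Consider a set $T$ which avoids $j_1,\dots,j_{r-1}$, contains $j_r$, and lies outside $\mathcal E_0\cup\mathcal E_{j_r}$. At least $n/2$ indices $j'\notin T\cup J$ have $m_{j'}>0$. Replacing $j_r$ by such a $j'$ gives a set $T'$ which avoids $j_1,\dots,j_r$. Since $Z_{T'}\le Z_{T\setminus j_r}$,

$$\frac{\pi(T')}{\pi(T)}=\frac{F(m_{j'})}{F(m_{j_r})}\cdot\frac{Z_T}{Z_{T'}}\ge\frac12\cdot\frac14.$$

Each $T'$ arises in at most $n$ ways. Hence

$$nq_r\ge\frac n{16}\big(q_{r-1}-q_r-\pi(\mathcal E_0)-\pi(\mathcal E_{j_r})\big),$$

that is, $17q_r\ge q_{r-1}-\pi(\mathcal E_0)-\pi(\mathcal E_{j_r})$. Iterating, and using $\sum_{r\ge1}17^{-r}<1$, proves the claim. ∎

### 2.2 Small Error Forces Small Leverages

**Proposition 4** *Let $1024/n\le h\le1$ and $G=\{i:p_{ii}\ge h\}$. For any kernel and any data distribution,*

$$\mathrm E|G|\le n\,e^{750/h}\sqrt\eta.$$

**Proof** For $i\in G$, let $J_i=\{j:|p_{ij}|>p_{ii}/16\}$. This set contains $i$. By (7), $|J_i|\le256/h\le n/4$, and each $j$ belongs to at most $256/h^2$ of the sets $J_i$.

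Let $X$ be the number of $i\in G$ with $T\cap J_i=\emptyset$. The sets $G$ and $J_i$ are determined by $w$ and the points, so Lemma 3 applies to them. Together with (8), it gives

$$\mathrm EX\ge17^{-256/h}\,\mathrm E|G|-48n\eta-512n\eta/h^2.$$

For an upper bound, suppose that $i$ is counted in $X$. Then $i$ is held out. The vector

$$v=\frac{2m_i}{\rho(m_i)\,p_{ii}}\,H^{-1}u_i$$

satisfies $z_i^\top v=2m_i$. If $m_i>0$, it also satisfies $v^\top Hv\le4/h$, and $|u_j^\top v|\le2|p_{ij}|/p_{ii}\le1/8$ for all $j\in T$.

So either $m_i\le0$, or $w$ lies in the set $\mathcal W$ of Lemma 2 with $z=z_i$ and $R=4/h$. Apply that lemma conditionally on $T$ and the points. By Jensen's inequality and (8),

$$\mathrm EX\le n\big(6\eta+e^{20/h}\sqrt{6\eta}\big).$$

Since $256\log17<726$ and $\eta\le\sqrt\eta$, the two bounds give

$$\mathrm E|G|\le n\,e^{726/h}\big(566/h^2+\sqrt6\,e^{20/h}\big)\sqrt\eta\le n\,e^{750/h}\sqrt\eta.\qquad∎$$

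Now suppose that $\eta\le e^{-L}$ with $9000\le L\le n$, and put $h=3000/L\le1/3$. Proposition 4 and (7) yield

$$\mathrm E|G|\le ne^{-L/4}\le nh,\qquad\mathrm E\operatorname{tr}(I-H^{-1})\le2nh+\mathrm E|G|\le3nh.\tag{9}$$

### 2.3 From Leverages to a Gaussian Posterior

Keep the assumptions of (9), and suppose that $K(x,x)\le C$ with $C\ge1$. Let $A_0=I+\sum_{j\in T}z_jz_j^\top$, so that $\nabla^2U\preceq A_0$. We take the Gaussian posterior $Q$ induced by $N(\lambda w,\Sigma)$, where

$$\lambda^2=10h\log(1/h),\qquad\lambda>0,\qquad\Sigma=(1-h^3)H^{-1}+h^3A_0^{-1}\preceq I.$$

This posterior depends on $w$ and on the held-out points. That is harmless, because $B^*(S)\le B(S,Q)$ for each of their values.

*The empirical error.* Let $\tau_i^2=z_i^\top A_0^{-1}z_i$. Call $i\in T$ *good* if $i\notin G$ and $m_i\ge\max\{2\varepsilon,h\tau_i\}$. A good index has $\rho(m_i)\le2m_i$, so

$$z_i^\top\Sigma z_i\le\rho(m_i)^2p_{ii}+h^3\tau_i^2\le5hm_i^2.$$

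The error of $Q$ at this point is therefore at most $\Phi(-\lambda/\sqrt{5h})\le h$.

There are four ways for $i\in T$ not to be good. Each accounts for at most $nh$ indices in expectation.

- The case $i\in G$ is covered by (9).
- The case $m_i\le0$ is covered by (8), since $6\eta\le h$.
- The case $0<m_i<2\varepsilon$ has probability at most $h$ once $\varepsilon$ is small enough. We are free to choose $\varepsilon$, since the distribution of $m_i$ does not depend on it.
- For the case $0<m_i<h\tau_i$, condition $\nu_T$ on a line with direction $A_0^{-1}z_i/\tau_i^2$. Along it, $m_i$ grows at unit speed and $U''\le1/\tau_i^2$. Comparing with a Gaussian centred at the mode shows that the conditional density of $m_i$ is at most $1/(\tau_i\sqrt{2\pi})$. So this case has probability at most $h$.

Altogether, $\mathrm E[\mathrm{emp}(S,Q)]\le5h$.

*The relative entropy.* Integration by parts gives $\mathrm E[w^\top\nabla U(w)]=2n$. By (1),

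$$\mathrm E\|w\|^2=2n-\mathrm E\sum_{j\in T}m_j\psi'(m_j)\le\tfrac52n.$$

By (9), $\mathrm E\operatorname{tr}(I-\Sigma)\le3nh+2nh^3\le4nh$. Also, $\operatorname{tr}\Sigma^{-1}\le h^{-3}\operatorname{tr}A_0\le3nC/h^3$. Using (5) with $\beta=3C/h^4$, we obtain

$$\frac2n\,\mathrm E\,\mathrm D[Q\,\|\,P]\le25h\log\frac1h+4h\log\frac{3C}{h^4}+h=O\!\left(\frac{\log(CL)}L\right).\tag{10}$$

### 2.4 Main Result

**Theorem 5 (Converse for GPC)** *There is a universal constant $c$ with the following property. Consider logit or probit noise, any data distribution, and any kernel with $0<K(x,x)\le C$, where $C\ge1$. If $2\le L\le n$ and $\eta_{n-1}\le e^{-L}$, then*

$$\mathrm E_S\,B^*(S)\ \le\ c\,\frac{\log(CL)}L+\frac2n\log\frac{n+1}\delta.$$

**Proof** For $L\ge9000$, combine (3), (10) and $\mathrm E[\mathrm{emp}(S,Q)]\le5h$. For $L<9000$, use $B^*\le1$ and enlarge $c$. ∎

The theorem can be read as a lower bound on the error. Let $b=\mathrm E_SB^*(S)-\frac2n\log\frac{n+1}\delta$, and suppose that $b>c\log(Cn)/n$. For a large universal constant $c'$, the conclusion of Theorem 5 fails at $L=\min\{n,\,c'b^{-1}\log(2C/b)\}$. Hence

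$$\eta_{n-1}\ \ge\ \exp\Big(-\frac{c'}b\log\frac{2C}b\Big).\tag{11}$$

No bound on the expected error of exact inference can go below this value, even one tailored to the data distribution.

The constant $C$ entered only through the log-determinant in (5). The trace term of the relative entropy (Seeger, 2002, Equation 11) can be controlled without it. Let $d(S)=\operatorname{tr}(I-\mathrm{Cov}_{\nu_T}[w])$ be the effective number of parameters of the exact posterior. If $K_S$ is invertible, then $d(S)=n-\operatorname{tr}(K_S^{-1}\Sigma_S)$, where $\Sigma_S$ is the posterior covariance of $y_S$.

**Theorem 6** *Consider logit or probit noise, any data distribution, and any kernel with $K(x,x)>0$. Let $\bar d=\mathrm E_S\,d(S)$ and $c_0=54000$. If $\bar d>c_0$, then*

$$\eta_{n-1}\ge\exp(-c_0\,n/\bar d).$$

**Proof** We show in Appendix B that $d(S)\le6\,\mathrm E_{w\sim\nu_T}\operatorname{tr}(I-H^{-1})$. If the claim were false, then $\eta_{n-1}\le e^{-L}$ for some $L$ with $c_0n/\bar d<L\le n$. Since $\bar d\le n$, we have $L\ge9000$. Then (9) gives $\bar d\le18nh=c_0n/L$, a contradiction. ∎

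## 3. Application to Laplace Gaussian Process Classification

We now turn to the Laplace approximation with logit noise (Williams and Barber, 1998), the first method analysed by Seeger. Here the posterior attaining the small bound is explicit.

We work with the $n$ points of $S$. Let $\hat w$ minimise $U$, and write $\hat m_j=z_j^\top\hat w$ and $A=I+\sum_j\psi''(\hat m_j)z_jz_j^\top$. For $\lambda>0$, let $Q^\lambda$ be the Gaussian posterior induced by $N(\lambda\hat w,A^{-1})$. Then $Q^1$ is the Laplace posterior, and we put $\eta^{\rm Lap}_n=\mathrm E_S[\mathrm{gen}(Q^1)]$.

All the $Q^\lambda$ have the same Bayes classifier, namely the sign of the predictive mean. By Theorem 1, $\lambda$ may be optimised on the sample, as in the margin bounds of Langford and Shawe-Taylor (2002).

**Theorem 7 (Converse for Laplace GPC)** *Consider logit noise and any data distribution. Suppose that $L\ge2$, $0<K(x,x)\le C\le L$ and $\eta^{\rm Lap}_{n-1}\le e^{-L}$. Then, for $\lambda^2=12(\log L)/L$ and a universal constant $c$,*

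$$\mathrm E_S\,B(S,Q^\lambda)\le c\,\frac{\log L}L+\frac2n\log\frac{n+1}\delta.$$

**Proof** Fix $i$. Let $w^\circ$, $A^\circ$ and $m_j^\circ$ be the mode, the Hessian and the margins when point $i$ is left out. Let $v^\circ=z_i^\top(A^\circ)^{-1}z_i$, and call $i$ *regular* if $m_i^\circ\ge\sqrt{Lv^\circ}$. By Markov's inequality, $i$ is irregular with probability at most $e^{-L}/\Phi(-\sqrt L)=O(1/L)$.

We first show that a regular point has a small variance under the full fit as well. Put $\Delta=\hat w-w^\circ$ and $\alpha=\sigma(-\hat m_i)$. Subtracting the two stationarity conditions gives

$$\bar A\Delta=\alpha z_i,\qquad\bar A=I+\sum_{j\ne i}\bar W_jz_jz_j^\top,$$

where $\bar W_j$ is the average of $\psi''$ between $m_j^\circ$ and $\hat m_j$. In particular, $\hat m_i\ge m_i^\circ$. Let $\gamma=\Delta^\top\bar A\Delta=\alpha^2z_i^\top\bar A^{-1}z_i$.

For logit noise, $|(\log\psi'')'|\le1$. We use this in two cases.

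- If $|z_j^\top\Delta|\le1$, then $\psi''(m_j^\circ)\le3\min\{\bar W_j,\psi''(\hat m_j)\}$.
- If $|z_j^\top\Delta|>1$, then $\bar W_j|z_j^\top\Delta|\ge(1-e^{-1})\psi''(m^\circ_j)$, so $\psi''(m_j^\circ)\le2\bar W_j(z_j^\top\Delta)^2$. These weights sum to at most $2\gamma$.

Since $\|z_j\|^2\le C$, it follows that

$$A^\circ\preceq(3+2C\gamma)\bar A,\qquad A^\circ\preceq(3+2C\gamma)A.$$

For regular $i$, the first inequality and $\alpha\hat m_i\le1/2$ give

$$\gamma\le(3+2C\gamma)\,\alpha^2v^\circ\le\frac{3+2C\gamma}{4L}.$$

As $C\le L$, we get $\gamma\le3/(2L)$, and so $3+2C\gamma\le6$. The second inequality now gives

$$z_i^\top A^{-1}z_i\le6v^\circ\le6\hat m_i^2/L.\tag{12}$$

By (12), the error of $Q^\lambda$ at a regular point is at most $\Phi(-\lambda\sqrt{L/6})\le1/L$. Thus $\mathrm E[\mathrm{emp}(S,Q^\lambda)]=O(1/L)$.

For the relative entropy, we have $\|\hat w\|^2=\sum_i\hat m_i\sigma(-\hat m_i)\le n/2$, an identity noted by Seeger (2002, Section 3.1.1). Furthermore,

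$$\operatorname{tr}(I-A^{-1})=\sum_i\psi''(\hat m_i)\,z_i^\top A^{-1}z_i.$$

Every term is at most $1$, and regular terms are $O(1/L)$ by (1) and (12). So the expected trace is $O(n/L)$. Finally, $\operatorname{tr}A\le2nL$. Now (5) with $\beta=L^2$ gives $\mathrm E\,\mathrm D[Q^\lambda\,\|\,P]=O(n(\log L)/L)$, and (3) completes the proof. ∎

## 4. Examples

In Section 4.1, we show that the rates in Theorems 5 and 7 cannot be improved, even if non-Gaussian posteriors are allowed. In Section 4.2, we show that three natural extensions are false.

### 4.1 The Rate is Attained by the RBF Kernel

**Theorem 8** *There is a universal constant $c$ with the following property. Let $2\le L\le n/c$ and $1\le C\le e^L$. Take logit noise and the kernel $K(x,x')=Ce^{-(x-x')^2/2}$ on $\mathbb R$. Then there is a data distribution with deterministic labels for which*

$$\max\{\eta_{n-1},\eta_{n-1}^{\rm Lap}\}\le e^{-L},\qquad\mathrm E_S\inf_QB(S,Q)\ge\frac{\log(CL)}{cL}.$$

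*The infimum is over all posteriors.*

**Proof** Let $a$ be a large universal constant, and let $c$ be large in terms of $a$. Put

$$k=\Big\lfloor\frac{n-1}{2aL}\Big\rfloor,\qquad M=\frac{n-1}{2k}\in[aL,2aL],\qquad s^2=\frac{200}M\le\frac14,\qquad r^2=C-s^2.$$

The data distribution is uniform on $k$ pairs of points. The two points of a pair have opposite labels, and their distance is chosen to give them covariance $C-2s^2$.

As the pairs are moved apart from each other, the kernel matrix of the $2k$ points tends to a nonsingular block diagonal matrix. Both errors and the right side of (4) are continuous at this limit, and there are finitely many possible samples. It therefore suffices to prove the claims, with a factor of two to spare, for independent pairs.

Within one pair, the two margins are $m_1=sw_1+rw_2$ and $m_2=sw_1-rw_2$, where $w\sim N(0,I)$. Let $N_1,N_2$ be the counts of the two points in a sample of size $n-1$. By Chernoff's bounds, both lie in $[M/2,2M]$ except with probability $4e^{-M/8}$. We assume this in the next two steps.

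*The exact posterior.* If either margin is not positive, the likelihood is at most $2^{-M/2}$. On the set $\{w_1\ge6/s,\ |w_2|\le C^{-1/2}\}$, both margins are at least $5$, so the likelihood is at least $\sigma(5)^{4M}\ge e^{-0.03M}$. Using $\Phi(-u)\ge e^{-u^2-2}$, this set has prior mass at least $e^{-0.18M-3}C^{-1/2}$. The error on either point is therefore at most

$$e^3\sqrt C\,e^{0.21M}\,2^{-M/2}\le e^{3+L/2-M/8}.$$

*The Laplace posterior.* Let $\alpha_j=\sigma(-\hat m_j)$. The mode satisfies

$$\hat m_1+\hat m_2=2s^2(N_1\alpha_1+N_2\alpha_2),\qquad\hat m_1-\hat m_2=2r^2(N_1\alpha_1-N_2\alpha_2).$$

By symmetry, assume that $\hat m_1\ge\hat m_2$. Then $N_2\alpha_2\le N_1\alpha_1$, and so

$$200\alpha_1\le\hat m_1+\hat m_2\le1600\alpha_1.$$

The left inequality gives $\hat m_1\ge100\sigma(-\hat m_1)$, hence $\hat m_1\ge3$. Then $\alpha_2\le4\alpha_1<0.2$, so $\hat m_2\ge1$. The right inequality now gives $\hat m_1\le6$.

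On $[1,6]$ we have $\psi''\ge1/410$. Each predictive variance is thus at most $1/(N_j\psi''(\hat m_j))\le820/M$, and the error is at most $e^{-M/1640}$. For large $a$, both $\eta_{n-1}$ and $\eta^{\rm Lap}_{n-1}$ are therefore at most $e^{-L}/2$.

*The bound.* Now take a sample of size $n$. The expectation in (4) is a product over pairs, and each factor is at most $1$. The prior classifies both points of a pair correctly with probability $\arctan(s/r)/\pi$. If both counts are at least $M/2$, then for large $a$ the factor is at most

$$\frac s{\pi r}+e^{-M/2}\le(CL)^{-1/2}.$$

By Markov's inequality, with probability at least $1/2$ this holds for at least $k/2$ pairs. On that event, since $k/n\ge1/(8aL)$, every $Q$ satisfies

$$\mathrm{emp}(S,Q)+\frac1n\mathrm D[Q\,\|\,P]\ge\frac k{4n}\log(CL)\ge\frac{\log(CL)}{32aL}.$$

The last quantity is less than $1$, so the claim follows from (3). ∎

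### 4.2 Three Extensions Which Fail

Put $\theta=(1+e^{-1})/2$, and note that $\theta<2^{-1/2}$.

*Arbitrary priors.* Let the inputs be uniform on $\{-1,+1\}^k$, where $k=\lfloor n/2\rfloor$. Let $P$ be uniform on the $2^k$ parity functions, and let one of them provide the labels. Under logit noise, the likelihood ratio of a wrong parity to the right one has expectation $\theta$ per point. So $\eta_{n-1}\le2^k\theta^{n-1}=e^{-\Omega(n)}$.

On the other hand, the expectation in (4) has mean at most $2^{-k}+\theta^n\le2^{1-k}$. By Markov's inequality and (3), $\inf_QB(S,Q)\ge0.1$ with probability tending to one. Theorem 5 thus depends on the prior, and is not a general property of the PAC-Bayesian theorem.

*Bayes classifiers.* Take the RBF kernel, inputs uniform on many more than $n^2$ widely separated points, and all labels equal to $+1$. The predictive mean is a positive combination of kernel functions, so its sign never errs. However, the training margins are nearly independent under the prior. With high probability, the right side of (4) is then close to $n\log(1/\theta)$, and the bound stays above a constant.

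*The unmodified posterior.* Take $K\equiv1/n$ and all labels equal to $+1$. The Laplace margin solves $\hat m=\sigma(-\hat m)$, so $\hat m\approx0.4$, and the predictive variance is at most $1/n$. The error is $e^{-\Omega(n)}$, also when one point is left out. Yet $\mathrm D[Q^1\,\|\,P]\ge n\hat m^2/2$. So Theorem 7 is false without the rescaling of the mean.

## 5. Discussion

We have shown that the PAC-Bayesian bound for GPC cannot overlook a task on which the exact Gibbs classifier succeeds, as long as the prior variance is bounded. In the range of Theorem 8, and apart from the confidence term, the worst expected value of the optimised bound among tasks with error at most $e^{-L}$ has order exactly $\log(CL)/L$.

This gives a worst-case answer to Seeger's question about the agreement between bound and test error. A link exists for every data distribution, but it is only logarithmic. The close agreement seen on handwritten digits cannot follow from the Gaussian process model alone.

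The small bound is attained by a surrogate for the original classifier. Negrea et al. (2020) used surrogates in a similar spirit to rescue uniform convergence in particular examples. Here a Gaussian surrogate exists for every task, with no change of prior. For Laplace GPC, it even has the same Bayes classifier.

Our statements concern expectations over the sample. Their constants are large, so they describe rates and are not useful numerically.

### 5.1 Future Work

The posterior of Section 2.3 is built from an exact posterior draw and a second sample. It would be useful to have an efficient construction from $S$ alone. We do not know whether the condition $C\le L$ in Theorem 7 can be replaced by a logarithmic dependence on $C$. Nor do we know whether a converse holds for sparse greedy GPC.

## Appendix A. Proof of the Reflection Lemma

We move $w$ in two opposite directions, so that the first order changes of density and of volume cancel. This device comes from Mermin–Wagner arguments for models with hard constraints (Richthammer, 2007, Miłoś and Peled, 2015). All sums below run over $j\in T$, and we write $\nu=\nu_T$.

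*The displacement.* For $|a|<1/4$, let $\chi(a)=-\frac1{32}\log(1-16a^2)$. Then $\chi$ is convex, $\chi(a)\ge a^2/2$ and $|\chi'(a)|\le|a|\chi''(a)$. We will twice use the inequality

$$-\log(1-x)\le1.16\,x\qquad(0\le x\le1/4).\tag{13}$$

It shows that $\chi(a)\le0.58a^2$ for $|a|\le1/8$.

Let $\Omega$ be the open set of $w$ with $z^\top w>0$ for which the following problem is feasible:

$$\text{minimise }\ \tfrac12\|v\|^2+\sum_j\chi(u_j^\top v)\quad\text{subject to }\ z^\top v=2z^\top w,\quad|u_j^\top v|<\tfrac14\ \text{ for }j\in T.$$

The objective is strongly convex and tends to infinity at the boundary. So there is a unique minimiser $v(w)$, and it is smooth on $\Omega$ by the implicit function theorem. With $a_j=u_j^\top v(w)$, it satisfies

$$v+\sum_j\chi'(a_j)u_j\in\operatorname{span}(z).\tag{14}$$

We have $\mathcal W\subset\Omega$. Comparing with the vector in the definition of $\mathcal W$ gives

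$$\|v\|^2+\sum_ja_j^2\le1.16R\qquad(w\in\mathcal W).\tag{15}$$

Define $g_\pm(w)=w\pm v(w)$. Then $z^\top g_+(w)=3z^\top w$ and $z^\top g_-(w)=-z^\top w$.

*The maps are injective.* Suppose that $w+\omega v=\tilde w+\omega\tilde v$, where $\omega=\pm1$, $v=v(w)$ and $\tilde v=v(\tilde w)$. Then $z^\top w=z^\top\tilde w$, so $v-\tilde v\perp z$. Put $r_j=z_j^\top(w+\omega v)$ and

$$k_j(s)=\frac1{\rho(r_j-\omega s)}\,\chi'\!\left(\frac s{\rho(r_j-\omega s)}\right).$$

The domain $\{s:|s|<\rho(r_j-\omega s)/4\}$ of this function is an interval, because $\rho$ is 1-Lipschitz. On it, with $a=s/\rho$,

$$k_j'(s)=\frac{\chi''(a)(1+\omega a\rho')+\omega\chi'(a)\rho'}{\rho^2}\ge\frac{(1-2|a|)\chi''(a)}{\rho^2}>0.$$

At $w$ we have $\chi'(a_j)u_j=k_j(z_j^\top v)\,z_j$, and likewise at $\tilde w$. Subtract the two instances of (14), and take the inner product with $v-\tilde v$. This gives

$$0=\|v-\tilde v\|^2+\sum_j\big(k_j(z_j^\top v)-k_j(z_j^\top\tilde v)\big)\big(z_j^\top v-z_j^\top\tilde v\big).$$

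All terms are nonnegative. Hence $v=\tilde v$ and $w=\tilde w$.

*The Jacobians.* The derivative of $v$ maps $z^\perp$ to itself. Let $V$ be its restriction to this subspace. We have $du_j=-\rho'(m_j)(u_j^\top dw)\,u_j$. Differentiating (14) along $z^\perp$ and projecting onto $z^\perp$ therefore gives

$$(I+Y^\top Y)V=Y^\top\operatorname{diag}(b)\,Y,\qquad b_j=\rho'(m_j)\Big(a_j+\frac{\chi'(a_j)}{\chi''(a_j)}\Big).$$

Here the rows of $Y$ are the projections of $\sqrt{\chi''(a_j)}\,u_j$ onto $z^\perp$. Note that $|b_j|\le2|a_j|\le1/2$.

Thus $V$ is similar to $\tilde Y^\top\operatorname{diag}(b)\tilde Y$, where $\tilde Y=Y(I+Y^\top Y)^{-1/2}$ has operator norm at most $1$. The eigenvalues of $V$ are therefore real, lie in $[-\frac12,\frac12]$, and have squares summing to at most $4\sum_ja_j^2$.

The derivatives of $g_\pm$ are block triangular, with absolute determinants $\mathcal J_+=3\det(I+V)$ and $\mathcal J_-=\det(I-V)$. By (13),

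$$\mathcal J_+\mathcal J_-\ge\det(I-V^2)\ge\exp\Big(-4.64\sum_ja_j^2\Big).\tag{16}$$

*The densities.* On the segment from $w-v$ to $w+v$, margin $j$ stays within $\rho(m_j)/4$ of $m_j$. By (6), $\rho\ge\frac34\rho(m_j)$ there, and so $\psi''\le\frac{32}9\rho(m_j)^{-2}$. Hence

$$U(w+v)+U(w-v)-2U(w)\le\|v\|^2+3.56\sum_ja_j^2.\tag{17}$$

Since $(4.64+3.56)\cdot1.16<10$, inequalities (15)–(17) show that on $\mathcal W$,

$$\nu(g_+(w))\,\mathcal J_+\cdot\nu(g_-(w))\,\mathcal J_-\ge e^{-10R}\nu(w)^2.$$

Take square roots and integrate over $\mathcal W$. By the Cauchy–Schwarz inequality and the injectivity of $g_\pm$,

$$e^{-10R}\nu(\mathcal W)^2\le\nu(g_+(\Omega))\,\nu(g_-(\Omega))\le\nu\{z^\top w<0\}.\qquad∎$$

## Appendix B. Proof of the Covariance Inequality

Fix the points and $T$. All expectations in this appendix are over $w\sim\nu_T$.

For a smooth vector field $f$ which is bounded together with its derivatives, put $\mathcal Df=f^\top\nabla U-\operatorname{div}f$. Integration by parts gives $\mathrm E[g\,\mathcal Df]=\mathrm E[f^\top\nabla g]$ for smooth $g$ such that $g$ and $\nabla g$ have polynomial growth. Taking $g=\mathcal Df$ and integrating by parts once more gives the standard identity

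$$\mathrm E[(\mathcal Df)^2]=\mathrm E\big[f^\top(\nabla^2U)f+\operatorname{tr}((\nabla f)^2)\big].$$

Fix a vector $\xi$, and take $f=H^{-1}\xi$. With $a_j=u_j^\top f$ for $j=1,\dots,2n$, we have

$$\nabla f=2H^{-1}\sum_j\rho'(m_j)\,a_j\,u_ju_j^\top,\qquad\sum_ja_j^2=\xi^\top(H^{-1}-H^{-2})\xi.$$

By (7), $\operatorname{tr}((\nabla f)^2)\le4\sum_{j,l}|a_j||a_l|p_{jl}^2\le4\sum_ja_j^2$. By (6), $f^\top(\nabla^2U)f\le\|f\|^2+2\sum_ja_j^2$.

Expanding $\mathrm E[(\xi^\top(w-\mathrm Ew)-\mathcal Df)^2]\ge0$ now gives

$$\mathrm{Var}[\xi^\top w]\ge2\,\mathrm E[\xi^\top f]-\mathrm E[(\mathcal Df)^2]\ge\mathrm E\big[\xi^\top(5H^{-2}-4H^{-1})\xi\big].$$

Since $5x^2-4x\ge1-6(1-x)$ for all $x$, it follows that $I-\mathrm{Cov}[w]\preceq6\,\mathrm E[I-H^{-1}]$. Taking traces proves the inequality used in Theorem 6. ∎

## Appendix C. Notation

$I$ is the identity matrix. For a matrix, $|A|$ is the determinant, and for a set, $|J|$ is the cardinality. $A\preceq A'$ means that $A'-A$ is positive semidefinite. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. The constant $c$ may differ between theorems. We use the same symbol for a distribution and its density.

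## References

A. Foong, W. Bruinsma, D. Burt, and R. Turner. How tight can PAC-Bayes be in the small data regime? In *Advances in Neural Information Processing Systems 34*, 2021.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *International Conference on Learning Representations*, 2024.

M. Haghifam, S. Moran, D. Roy, and G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. In *IEEE International Symposium on Information Theory*, 2022.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

A. Laddha, Y. T. Lee, and S. Vempala. Strong self-concordance and sampling. In *Symposium on Theory of Computing*, 2020.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

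R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *Advances in Neural Information Processing Systems 33*, 2020.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

D. McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory 12*, pages 164–170, 1999.

P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Communications in Mathematical Physics*, 340, 2015.

V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. In *Advances in Neural Information Processing Systems 32*, 2019.

J. Negrea, G. K. Dziugaite, and D. Roy. In defense of uniform convergence: Generalization via derandomization with an application to interpolating predictors. In *International Conference on Machine Learning*, 2020.

C. Newman and L. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26, 1981.

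M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*, 1999.

A. Picard-Weibel, E. Clerico, R. Moscoviz, and B. Guedj. How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231, 2025.

T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, 274, 2007.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3:233–269, 2002.

G. Valle-Pérez and A. Louis. Generalization bounds for deep learning. arXiv:2012.04115, 2020.

C. Williams and D. Barber. Bayesian classification with Gaussian processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20(12):1342–1351, 1998.
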